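# THE MINIMAX REGRET OF LEARNING ACROSS EPISODES IN BUY-ONLY ACQUISITION GAMES WITH KNOWN TRANSIENT IMPACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In each of $K$ episodes, an agent must buy a fixed quota over $T$ periods against hidden buyers of bounded total volume. Each episode starts with zero price impact, and a fraction $\gamma$ of the impact survives each period. For known impact parameters satisfying a stability condition, the known regret bound is $O(\min\{T,(1-\gamma)^{-1}\}\log K)$. We determine the minimax regret jointly in $K$, $T$ and $\gamma$, up to constants that depend only on the impact coefficients, the volumes and the stability margin.

Under permanent impact, the minimax regret is $\Theta(\log K)$ for every horizon. Learning is hardest when the memory $(1-\gamma)^{-1}$ matches the horizon. There the coefficient of $\log K$ is $\Theta(\sqrt T)$, and the worst case over $T$ and $\gamma$ is $\Theta(K^{1/3})$. In this regime, projected price-gradient learning with its prescribed step size and a uniform start has linear regret once $T$ exceeds a constant times $K^3$.

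Our lower bounds use i.i.d. competitors. The matching algorithm observes only public prices.

## 1 INTRODUCTION

Consider an agent who repeatedly buys $B$ units of a resource within $T$ periods. If $q_t$ is the total demand of all buyers in period $t$, the price $P_t$ and the impact state $I_t$ obey
$$P_t=I_t+\kappa q_t,\qquad I_{t+1}=\gamma I_t+\lambda q_t,\qquad \gamma\in(0,1].\tag{1}$$
The agent commits to a schedule before each episode and sees the prices afterwards.

Anonymous (2027, Theorem 3.1) shows that, under a stability condition, projected gradient descent has regret $O(\min\{T,(1-\gamma)^{-1}\}\log K)$ in this game. That paper describes its dependence on $T$ and $1-\gamma$ as essentially tight. The bound suggests that learning becomes steadily harder as impact lasts longer. It also becomes vacuous when a fixed trading window is divided into many periods, so that $T\to\infty$ with $T(1-\gamma)$ fixed.

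**Main Question.** We ask how far this guarantee can be improved.

> *What is the smallest achievable regret across episodes, as a joint function of the number of episodes, the horizon and the memory of the price?*

**Contributions and Techniques.** Theorem 2.1 gives the answer up to constants. It assumes buy-only schedules, bounded competing volume, zero initial state, and known parameters with a fixed stability margin. Table 1 lists its main cases.

| Regime | Earlier upper bound | Minimax regret |
|---|---|---|
| $1-\gamma\le T^{-2}$, including $\gamma=1$ | $T\log K$ | $\log K$ |
| $T^{-2}\le1-\gamma\le T^{-1}$, $K\to\infty$ | $T\log K$ | $T\sqrt{1-\gamma}\,\log K$ |
| $1-\gamma\ge T^{-1}$, $K\to\infty$ | $(1-\gamma)^{-1}\log K$ | $(1-\gamma)^{-1/2}\log K$ |
| $1-\gamma=T^{-1}$, $T\ge K^{2/3}$ | $T\log K$ | $K^{1/3}$ |

*Table 1: Orders of regret across episodes.*

Thus the factor $T$ can be removed entirely under permanent impact. On the other hand, no algorithm has logarithmic regret uniformly in $T$ and $\gamma$. The difficulty of learning is not monotone in the memory.

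The upper bound (Section 3) uses a *shadow schedule*. For each period, the agent computes how much one extra competing block purchase would raise its optimal cost in hindsight. Because schedules are buy-only, these numbers can be assembled into one nonnegative schedule, which protects against all such purchases at once. That schedule falls slightly short of the quota. We control the shortfall by adding fictitious Poisson purchases to the history.

The lower bound (Section 4) hides independent signals in many short time windows. We choose the background demand so that the nonnegativity constraints never stop the best response from reacting to them. Section 5 shows that a better analysis of the existing algorithm cannot reach the minimax rate.

**Relation to Previous Work.** The closest work is Anonymous (2027), whose model and regret notion we use. Its lower bound concerns a single episode. Kearns & Shi (2025) and Hossain et al. (2026) study learning dynamics under permanent impact, with more general action sets. We know of no earlier minimax analysis across episodes in these games. For general strongly convex losses, gradient descent is minimax optimal (Hazan et al., 2007; Abernethy et al., 2008), so our improvements must use the structure of (1).

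The scaling with $T(1-\gamma)$ fixed leads to the model of Obizhaeva & Wang (2013). Schied et al. (2017) and Nutz & Prosperi (2025) study equilibria under this scaling.

The exponent $1/3$ is familiar from monotone estimation. For online isotonic regression, Kotłowski et al. (2016) prove bounds $\Omega(K^{1/3})$ and $O(K^{1/3}\log^{2/3}K)$. For monotone densities, Hore et al. (2026) obtain $O(K^{1/3})$ with well-specified i.i.d. data and $O(\sqrt{K\log K})$ on well-spaced individual sequences. Those results concern different losses. In our problem, the monotone object is the cumulative purchase curve.

Several ingredients have precedents. The shadow schedule is in the spirit of last-step minimax prediction (Takimoto & Warmuth, 2000). Perturbing a leader (Kalai & Vempala, 2005) by a Poisson number of fictitious samples comes from Haghtalab et al. (2022), who use it against smoothed adversaries; we assume no smoothness. One-sided losses and cumulative coordinates are exploited in first-price auctions by Han et al. (2020) and Kumar et al. (2024). Bayesian lower bounds with biased coins are classical (Vovk, 2001).

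## 2 MODEL, NOTATION AND PRELIMINARIES

**The Acquisition Game.** Fix $\kappa,\lambda,B,V>0$ and a margin $0<\mu<\kappa-\lambda/2$. Throughout, $T\ge2$ and $\gamma\in(0,1]$ satisfies the stability condition
$$\mu_\gamma:=\kappa-\frac{\lambda}{1+\gamma}\ge\mu.\tag{A}$$
This holds for all $\gamma$ close enough to $1$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $(\kappa,\lambda,B,V,\mu)$.

The agent's schedule and the aggregate competing schedule lie in
$$\mathcal X=\{x\in\mathbb R^T_+:\mathbf 1^\top x=B\},\qquad\mathcal Y=\{y\in\mathbb R^T_+:\mathbf 1^\top y\le V\}.$$
Every episode starts from $I_1=0$. Let $A$ be lower triangular, with $A_{tt}=\kappa$ and $A_{ts}=\lambda\gamma^{t-s-1}$ for $s<t$. The prices are $P=A(x+y)$, and the agent pays
$$C(x;y)=S(x)+\langle x,Ay\rangle,\qquad S(x)=x^\top Ax.$$
Under (A), $S(v)\ge\mu\|v\|_2^2$ for every $v\in\mathbb R^T$ (Anonymous, 2027, Lemma C.1).

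**Regret.** The agent knows $(\kappa,\lambda,\gamma)$, so the prices of episode $k$ reveal $y^k=A^{-1}P^k-x^k$. The minimax regret is
$$R(K,T,\gamma)=\inf_{\text{algorithms}}\ \sup_{y^1,\dots,y^K\in\mathcal Y}\ \mathbb E\Big[\sum_{k=1}^KC(x^k;y^k)\Big]-\min_{x\in\mathcal X}\sum_{k=1}^KC(x;y^k),$$
where the supremum applies to the whole difference and algorithms may randomize. Write
$$\varepsilon=1-\gamma,\quad h=T\varepsilon,\quad L=\frac{T}{1+h},\quad\rho=\frac{\varepsilon}{1+h},\quad d=L\sqrt\varepsilon,\quad n=\frac{Kh}{(1+h)^2}.$$
Here $L\asymp\min\{T,1/\varepsilon\}$, so the earlier bound is $O(L\log K)$. The quantities $d$ and $n$ act as an effective dimension and an effective sample size. Define
$$\Lambda(K,T,\gamma)=1+\log\Big(1+\frac K{1+h}\Big)+d\log\Big(1+\frac{n^{1/3}}d\Big),\tag{2}$$
with the last term equal to zero at $\gamma=1$.

**Theorem 2.1 (Minimax Regret).** *For all $K\ge1$, $T\ge2$ and $\gamma$ satisfying (A),*
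$$1+R(K,T,\gamma)\asymp\Lambda(K,T,\gamma).$$

The theorem combines Theorems 3.1 and 4.1. Substituting into (2) and using $d\log(1+n^{1/3}/d)\le n^{1/3}$ gives the following.

**Corollary 2.2.** *Under (A):*

1. *$1+R(K,T,1)\asymp\log(1+K)$ for every $T$.*
2. *For fixed $T$ and $\gamma$, the lower and upper limits of $R/\log K$ as $K\to\infty$ are both of order $1+\min\{T\sqrt\varepsilon,1/\sqrt\varepsilon\}$.*
3. *$\sup_{T,\gamma}(1+R)\asymp K^{1/3}$. This order is attained when $\gamma=1-1/T$ and $T\ge K^{2/3}$.*

## 3 OPTIMAL LEARNING ACROSS EPISODES FROM PUBLIC PRICES

Let $\varepsilon_0=\min\{1/16,\mu/(2\lambda)\}$. We say that memory is *long* if $\varepsilon\le\varepsilon_0$ and *short* otherwise. Define the discounted remainder of a schedule by
$$D_t(x)=\sum_{s\ge t}\gamma^{s-t}x_s,\qquad D_{T+1}(x)=0,$$
and write $D=(D_1,\dots,D_T)$. Through the impact state, a competing unit bought in period $t-1$ costs the agent $\lambda D_t(x)$.

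**The Shadow Schedule.** Call $F(x)=mS(x)+\langle f,x\rangle$, with $m\ge1$ and arbitrary $f\in\mathbb R^T$, an *objective of weight $m$*. With all minima taken over $\mathcal X$, put
$$\widehat D_t=\frac{\min(F+\lambda VD_t)-\min F}{\lambda V},\qquad\hat x_t=\widehat D_t-\gamma\widehat D_{t+1},\qquad\mathrm{Sh}(F)=\hat x+\frac{B-\mathbf 1^\top\hat x}{T}\mathbf 1.$$
Lemma B.2 shows that $\mathrm{Sh}(F)\in\mathcal X$.

> **Algorithm 1: Shadow scheduling.** In episode $k$:
>
> 1. Form $F_k=(1+h)S+\sum_{j<k}C(\cdot\,;y^j)$ from past prices.
> 2. If memory is short, play the minimizer of $F_k$.
> 3. If memory is long, let $M$ be the largest number of the form $2^i(1+h)$, with integer $i\ge0$, that is at most $h+k$. Draw independent $N_t\sim\mathrm{Poisson}(\rho M)$, set $\xi_t=N_t-\rho M$, and play $\mathrm{Sh}(F_k+\lambda V\langle\xi,D(\cdot)\rangle)$.

**Theorem 3.1.** *Under (A), Algorithm 1 has expected regret $O(\Lambda(K,T,\gamma))$ for every $K$ and every sequence in $\mathcal Y$.*

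The proof is in Appendix B. Each episode requires at most $T+1$ convex quadratic programs. At $\gamma=1$ there is no randomization. In general, playing the mean of the random schedule gives the same bound deterministically, by convexity, and hence also against adaptive competitors.

The bound $V$ need not be known. Start with the guess $B$, and double it and restart whenever the observed competing volume exceeds it. There are $O(1)$ restarts, each violating episode costs $O(1)$, and regret is subadditive over the runs.

## 4 LOWER BOUNDS AGAINST I.I.D. COMPETITORS

**Theorem 4.1.** *Assume (A). For every algorithm, there is a distribution on $\mathcal Y$ such that the expected regret against i.i.d. draws satisfies $1+\mathbb E\,\mathrm{Reg}\gtrsim\Lambda(K,T,\gamma)$.*

To see the exponent, take $h=1$ and divide the horizon into $J\lesssim\sqrt T$ windows. Each window hides a bias of order $1/J$ in the competing demand. The best response can follow biases of this size without selling. Detecting one takes about $J^2$ visits to its window, hence $J^3$ episodes. The resulting regret is of order $J\log(1+K/J^3)$, which is largest at $J\asymp K^{1/3}$.

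The next two results concern the role of the constraints. All three proofs are in Appendix C.

**Proposition 4.2 (Exact Competing Quota).** *There is a constant $T_1$ such that, for $T\ge T_1$, Theorems 2.1 and 4.1 also hold when the competitors must buy exactly $V$ in every episode.*

**Proposition 4.3 (Selling).** *Let $\gamma=1$ and $T\ge3$. If the constraint $x_t\ge0$ is relaxed to $x_t\ge-\bar x$ for a fixed $\bar x>0$, for both the agent and the comparator, the minimax regret is $\Omega(T\log(1+K))$. The constant may depend on $\bar x$.*

So the horizon-free bound under permanent impact depends on the buy-only constraint.

## 5 LINEAR REGRET OF PROJECTED PRICE-GRADIENT LEARNING

The algorithm of Anonymous (2027) is
$$x^{k+1}=\mathsf P_{\mathcal X}\big(x^k-\eta_k\nabla_xC(x^k;y^k)\big),\qquad\eta_k=\frac1{\mu_\gamma(k+1)},\tag{3}$$
where $\mathsf P_{\mathcal X}$ is Euclidean projection.

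**Theorem 5.1.** *There is a constant $c_*$ such that the following holds. Let $K\ge2$, let $T\ge c_*K^3$ be even, and let $\gamma=1-1/T$. Started from the uniform schedule, (3) has expected regret $\Omega(K)$ against some i.i.d. competitor.*

The minimax regret for these parameters is $\Theta(K^{1/3})$. On a fine grid, one projected step moves the entire quota to the periods that just looked cheapest. A small random competing order then often confines the agent to one half of the horizon. The proof is in Appendix D.

## 6 CONCLUSIONS AND OPEN QUESTIONS

In the stable buy-only game with known parameters and zero initial state, the minimax regret is given by (2). It is largest when the price forgets on the time scale of one episode.

We have not optimized the dependence on the stability margin or on $V/B$. We also leave open whether simultaneous use of Algorithm 1 converges to equilibrium, and what replaces (2) for non-exponential decay.

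## A NOTATION AND FREQUENTLY USED IDENTITIES

Write $e_t$ for the basis vectors, $H=A+A^\top$ and $\kappa_0=\min\{\kappa,\lambda\}$. Recall that $\lambda<2\kappa$. A point minimizes a differentiable convex function on $\mathcal X$ exactly when its gradient takes its smallest value at every coordinate of its support.

For all $v,y\in\mathbb R^T$, with $D_t=D_t(v)$,
$$v_t=D_t-\gamma D_{t+1},\qquad\mathbf 1^\top v=D_1+\varepsilon\sum_{t\ge2}D_t,\qquad\langle v,Ay\rangle=\sum_ty_t(\kappa v_t+\lambda D_{t+1}).\tag{4}$$
The entries of $A$ are nonnegative and $O(1)$, and its row and column sums are $O(L)$. So for $x\in\mathcal X$ and $y\in\mathcal Y$, the gradient $g=Hx+Ay$ satisfies
$$\|g\|_\infty\lesssim1,\qquad\|g\|_1\lesssim L=T/(1+h).\tag{5}$$

Let $\Gamma_{st}=\gamma^{|s-t|}$, $b=\lambda/\gamma$ and $a=2\kappa-b$. Then $H=a\,\mathrm{Id}+b\Gamma$. Summing $D_t^2-\gamma^2D_{t+1}^2=v_t^2+2\gamma v_tD_{t+1}$ over $t$ gives
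$$S(v)=\frac a2\|v\|_2^2+\frac b2\Big(D_1^2+(1-\gamma^2)\sum_{t\ge2}D_t^2\Big).\tag{6}$$
We have $a=2\mu_\gamma-\lambda\varepsilon/(\gamma(1+\gamma))$. Under long memory, therefore, $\mu\le a\le2\mu_\gamma$ and $\lambda\le b\le2\lambda$, and
$$S(v)\asymp\|v\|_2^2+D_1^2+\varepsilon\|D\|_2^2,\qquad\sqrt\varepsilon\,D_t^2\lesssim S(v).\tag{7}$$
The second bound follows from $D_t^2\le\sum_{s\ge t}(D_s^2-\gamma^2D_{s+1}^2)\le2\|v\|_2\|D\|_2$.

For $\gamma<1$, the inverse of $\Gamma$ is the standard tridiagonal matrix given by
$$(1-\gamma^2)(\Gamma^{-1}\varphi)_t=\begin{cases}\varphi_1-\gamma\varphi_2,&t=1,\\(1+\gamma^2)\varphi_t-\gamma\varphi_{t-1}-\gamma\varphi_{t+1},&1<t<T,\\ \varphi_T-\gamma\varphi_{T-1},&t=T.\end{cases}\tag{8}$$
Its off-diagonal entries are nonpositive. Its row sums are positive, since $\Gamma^{-1}\mathbf 1=(1,\varepsilon,\dots,\varepsilon,1)^\top/(1+\gamma)$.

## B SHADOW SCHEDULING: THE PROOF OF THEOREM 3.1

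Memory is long in Sections B.1–B.3.

### B.1 Stability in Every Coordinate

**Lemma B.1.** *Let $F$ have weight $m$. Let $u$ and $u'$ minimize $F$ and $F+\langle g,\cdot\rangle$ on $\mathcal X$, and set $v=u'-u$. Then $\|v\|_\infty+\|\Gamma v\|_\infty\lesssim\|g\|_\infty/m$.*

*Proof.* By scaling, take $m=1$. Assume $v\ne0$ and put $\varphi=\Gamma v$. If $v_s>0>v_t$, then $u'_s>0$ and $u_t>0$. Adding the two optimality conditions gives $(Hv+g)_s\le(Hv+g)_t$, so
$$a(v_s-v_t)+b(\varphi_s-\varphi_t)\le2\|g\|_\infty.\tag{9}$$

If $\gamma=1$, then $\varphi=0$. Otherwise $\langle\Gamma^{-1}\mathbf 1,\varphi\rangle=\mathbf 1^\top v=0$, so $\varphi$ takes both signs. At a maximizer $s$ of $\varphi$, the sign pattern of (8) gives $v_s\ge(\Gamma^{-1}\mathbf 1)_s\varphi_s>0$. Likewise $v_t<0$ at a minimizer $t$. Thus, for every $\gamma$,
$$b\|\varphi\|_\infty\le b(\max\varphi-\min\varphi)\le2\|g\|_\infty.$$
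Applying (9) to a maximizer and a minimizer of $v$ now gives $a\|v\|_\infty\le4\|g\|_\infty$. ∎

### B.2 One Episode

For an objective $F$ with minimizer $u$, define $\delta_t(F)=D_t(u)-\widehat D_t$.

**Lemma B.2.** *If $F$ has weight $m$, then $\delta_t(F)\ge0$ and $\mathrm{Sh}(F)\in\mathcal X$. For every $y\in\mathcal Y$,*
$$C(\mathrm{Sh}(F);y)\le\min\big(F+C(\cdot\,;y)\big)-\min F+O\Big(\frac1m+\rho\sum_t\delta_t(F)\Big).$$

*Proof.* Let $G=(F-F(u))/(\lambda V)$, which is nonnegative on $\mathcal X$. Then $\widehat D_t=\min(D_t+G)$. Let $u^t$ attain this minimum, with $u^{T+1}=u$.

*Feasibility.* Clearly $0\le\widehat D_t\le D_t(u)$. On $\mathcal X$ we have $D_t+G\ge\gamma(D_{t+1}+G)$, so $\hat x_t\ge0$. By (4), $D_t(\hat x)=\widehat D_t$ and
$$B-\mathbf 1^\top\hat x=\delta_1+\varepsilon\sum_{t\ge2}\delta_t\ge0.\tag{10}$$

*The cost of $\hat x$.* Lemma B.1 gives $\|u^t-u\|_\infty+\|\Gamma(u^t-u)\|_\infty\lesssim1/m$. From $\widehat D_t\le D_t(u)$ we get $G(u^t)\le D_t(u-u^t)$, and hence $\varepsilon G(u^t)\le\|u-u^t\|_\infty$. Using $u^{t+1}$ as a candidate in the minimum defining $\widehat D_t$,
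$$\hat x_t\le u^{t+1}_t+\varepsilon G(u^{t+1})\le u_t+O(1/m).$$
Both $\hat x$ and $u$ are nonnegative with sum at most $B$. Therefore
$$\|\hat x\|_2^2-\|u\|_2^2=\langle\hat x-u,\hat x+u\rangle\le O(1/m).$$
Since $0\le\widehat D_t\le D_t(u)$, (6) gives $S(\hat x)\le S(u)+O(1/m)$. By (4),
$$C(\hat x;y)\le S(u)+\kappa\langle u,y\rangle+\lambda\sum_ty_t\widehat D_{t+1}+O(1/m).\tag{11}$$

*The increase of the minimum.* Let $u'$ minimize $F+C(\cdot\,;y)$. It also minimizes $F+\langle Hu'+Ay,\cdot\rangle$, because the first-order conditions agree. By (5) and Lemma B.1, both $\|u'-u\|_\infty$ and $\|H(u'-u)\|_\infty$ are $O(1/m)$. In particular,
$$|S(u')-S(u)|=\tfrac12|\langle u'+u,H(u'-u)\rangle|\lesssim1/m.$$
Using $\mathbf 1^\top y\le V$,
$$\begin{aligned}\min(F+C(\cdot\,;y))-\min F&=\lambda VG(u')+C(u';y)\\&\ge S(u)+\kappa\langle u,y\rangle+\lambda\sum_ty_t\big(D_{t+1}(u')+G(u')\big)-O(1/m).\end{aligned}$$
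Each bracket is at least $\widehat D_{t+1}$. By (11), the right side is at least $C(\hat x;y)-O(1/m)$.

*Completing the quota.* By convexity and (5), applied at $\mathrm{Sh}(F)$,
$$C(\mathrm{Sh}(F);y)-C(\hat x;y)\lesssim\frac{B-\mathbf 1^\top\hat x}{1+h}.$$
Finally, $\delta_1\le D_1(u-u^1)=(\Gamma(u-u^1))_1\lesssim1/m$. Substituting (10) completes the proof. ∎

### B.3 The Poisson Perturbation

We use Kingman's (1962) inequality: a random walk started at zero, with i.i.d. steps of mean $-r<0$ and variance $\theta$, has expected supremum at most $\theta/(2r)$.

**Lemma B.3.** *Let $F$ have weight $m\ge M\ge1+h$. Let $\theta=\rho M$ and $\xi_t=N_t-\theta$, with independent $N_t\sim\mathrm{Poisson}(\theta)$. Put $F^\xi=F+\lambda V\langle\xi,D(\cdot)\rangle$ and $\chi(M)=(Mh/(1+h)^2)^{1/3}$. There is $Z\lesssim1+\min\{d,\chi(M)\}$ such that*
$$\theta\sum_t\mathbb E\,\delta_t(F^\xi)\le Z,\qquad\min F-\lambda VZ\le\mathbb E\min F^\xi\le\min F.\tag{12}$$

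*Proof.* If $\varepsilon=0$, take $Z=0$. Assume $\varepsilon>0$. Let $u$ minimize $F$, let $u^\xi$ minimize $F^\xi$, and set
$$v=u-u^\xi,\qquad\varphi_t=D_t(v),\qquad W=\langle\xi,\varphi\rangle,\qquad Z=\mathbb EW=-\mathbb E\langle\xi,D(u^\xi)\rangle.$$

*The inequalities (12).* The minimizer of $F^\xi+\lambda VD_t$ is $u^{\xi+e_t}$. Hence $\delta_t(F^\xi)\le D_t(u^\xi)-D_t(u^{\xi+e_t})$. The Poisson identity
$$\theta\,\mathbb E[f(\xi+e_t)-f(\xi)]=\mathbb E[\xi_tf(\xi)],$$
valid for bounded $f$, gives the first inequality. For the other two, take expectations in
$$\min F+\lambda V\langle\xi,D(u^\xi)\rangle\le\min F^\xi\le F^\xi(u).$$

*The bound $Z\lesssim d$.* We have $F(u^\xi)\ge F(u)+mS(v)$ and $F^\xi(u^\xi)\le F^\xi(u)$. Together they give
$$MS(v)\le\lambda VW.\tag{13}$$
Let $\|\cdot\|_*$ be the Hilbert norm on linear functionals that is dual to $\sqrt S$. Cauchy–Schwarz and (13) give $W\lesssim\|\sum_t\xi_tD_t\|_*^2/M$. By independence and (7),
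$$Z\lesssim\frac\theta M\sum_t\|D_t\|_*^2\lesssim\frac{\rho T}{\sqrt\varepsilon}=d.$$

*The bound $Z\lesssim1+\chi(M)$.* Since $u^\xi\ge0$, we have $\varphi_t-\gamma\varphi_{t+1}\le u_t$. For the positive and negative parts of $\varphi$, this implies
$$\varphi_t^+-\varphi_{t+1}^+\le u_t,\qquad\varphi_{t+1}^--\varphi_t^-\le u_t+\varepsilon\varphi_{t+1}^-.$$
Also $\varphi_1^-\le B$ and $\varphi_{T+1}=0$.

For $r>0$, define a forward and a backward queue, with $Q_0=Q'_{T+1}=0$:
$$Q_t=(Q_{t-1}+\xi_t-r)^+,\qquad Q'_t=(Q'_{t+1}-\xi_t-r)^+.$$
Then $\xi_t\le r+Q_t-Q_{t-1}$ and $-\xi_t\le r+Q'_t-Q'_{t+1}$. Multiply these by $\varphi_t^+$ and $\varphi_t^-$, respectively, and sum by parts. This gives
$$W\le U+\big(r\sqrt T+\varepsilon\|Q'\|_2\big)\|\varphi\|_2,\qquad U=BQ'_1+\sum_tu_t(Q_t+Q'_{t+1}).$$
By (7) and (13), $\|\varphi\|_2^2\lesssim W/(M\varepsilon)$. Hence
$$W\lesssim U+\frac{r^2T+\varepsilon^2\|Q'\|_2^2}{M\varepsilon}.\tag{14}$$

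Each queue value is the maximum of a finite random walk with drift $-r$. Kingman's inequality bounds $\mathbb EQ_t$ and $\mathbb EQ'_t$ by $\theta/(2r)$. Because $u$ does not depend on $\xi$, it follows that $\mathbb EU\lesssim\theta/r$.

For $s\ge0$ we have $\mathbb Ee^{-s\xi_t}\le e^{\theta s^2/2}$. With $s=2r/\theta$, the exponential of $s$ times the walk with steps $-\xi_t-r$ is thus a supermartingale. The maximal inequality gives $\Pr(Q'_t\ge z)\le e^{-2rz/\theta}$, so $\mathbb E(Q'_t)^2\le\theta^2/(2r^2)$.

Write $\chi=\chi(M)$ and choose $r=\theta/\chi$. Since $\theta^2T/(M\varepsilon)=\chi^3$, (14) gives $Z\lesssim\chi+h\chi^2/M$. Finally, $h\le M$ and $h\chi^3/M\le1$, so $h\chi^2/M\le\min\{\chi^2,1/\chi\}\le1$. ∎

### B.4 Putting Everything Together

The objective $F_k$ has weight $h+k$. Let $x^\star$ be optimal in hindsight. The uniform schedule costs $O(1/(1+h))$ against every $y\in\mathcal Y$, by the column-sum bound for $A$. Since $C(x^\star;y)\ge S(x^\star)$, it follows that $(1+h)S(x^\star)\lesssim1$. Therefore
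$$\min F_{K+1}-\min F_1\le\sum_kC(x^\star;y^k)+O(1).\tag{15}$$

*Short memory.* Here $L\lesssim1$, so $g=Hx^k+Ay^k$ satisfies $\|g\|_2\lesssim1$. For $x^k+v\in\mathcal X$,
$$F_{k+1}(x^k+v)-\min F_k\ge C(x^k;y^k)+\langle g,v\rangle+(h+k)\mu\|v\|_2^2\ge C(x^k;y^k)-\frac{O(1)}{h+k}.$$
Minimize over $v$, sum over $k$ and use (15). The regret is $O(1+\log(1+K/(1+h)))$.

*Long memory.* Group the episodes into phases with a common value of $M$. A phase has at most $2M$ episodes. Put $\bar Z(M)=1+\min\{d,\chi(M)\}$. Within a phase, Lemmas B.2 and B.3 give
$$\mathbb EC(x^k;y^k)\le\mathbb E\min F_{k+1}^\xi-\mathbb E\min F_k^\xi+O(\bar Z(M)/M),$$
where $\xi$ has the law used in that phase. The differences telescope. By (12), removing $\xi$ at the two ends costs another $O(\bar Z(M))$. With (15), the regret is at most a constant times the sum of $\bar Z(M)$ over the phases.

There are at most $1+\log_2(1+K/(1+h))$ phases. In the last one, $\chi(M)\le1+n^{1/3}$, and $\chi$ shrinks by a factor $2^{1/3}$ with each earlier phase. The theorem follows from
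$$\sum_{i\ge0}\min\{d,2^{-i/3}(1+n^{1/3})\}\lesssim1+d\log(1+n^{1/3}/d).\qquad∎$$

## C LOWER BOUNDS: THE PROOFS FOR SECTION 4

### C.1 Competitors Driven by Coins

All constructions use finitely many coins, whose biases $\omega_i\in[-1,1]$ are drawn independently before the first episode. In each episode at most one coin is selected, coin $i$ with probability $q_i$. It yields a sign $\sigma$ with mean $\omega_i$. The selection and the sign determine $y^k$.

Given $\omega$, episodes are i.i.d. with mean demand $p=p^0+\sum_i\omega_ip^i$. We reveal all past selections and signs to the agent. Before episode $k$, let $\hat\omega_i$ and $s_{i,k}^2$ be the posterior mean and variance of $\omega_i$. Let $\hat p$ be the posterior mean of $p$, and let $u$ be the best response to $\hat p$. Write $\Phi(p)=\min_{\mathcal X}C(\cdot\,;p)$.

**Lemma C.1.** *Suppose that, in each episode, there are vectors $v_i$ determined by the past such that $u-\sum_i(\omega_i-\hat\omega_i)v_i\in\mathcal X$ for all $\omega$ in the support of the prior. Then every algorithm satisfies*
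$$\mathbb E\,\mathrm{Reg}\ge\sum_k\mathbb E[\Phi(\hat p)-\Phi(p)]\ge\sum_k\mathbb E\sum_is_{i,k}^2\big(\langle v_i,Ap^i\rangle-S(v_i)\big).$$

*Proof.* The cost is affine in $y$. So the agent's conditional expected cost is at least $\Phi(\hat p)$, while the expected hindsight optimum is at most $K\,\mathbb E\Phi(p)$. This gives the first inequality.

With $v=\sum_i(\omega_i-\hat\omega_i)v_i$,
$$\Phi(p)\le C(u-v;p)=C(u;p)-\langle Hu+A\hat p,v\rangle-\langle v,A(p-\hat p)\rangle+S(v).$$
Take conditional expectations. The first term becomes $\Phi(\hat p)$ and the second vanishes. Cross terms in the last two vanish because the posterior is a product. ∎

We call $\langle v_i,Ap^i\rangle-S(v_i)$ the *gain* of coin $i$. A lower bound on average over $\omega$ holds for some fixed $\omega$, which gives an i.i.d. competitor.

For $\beta\le1/2$, the *cosine prior* has density $\beta^{-1}\cos^2(\pi\omega/(2\beta))$ on $[-\beta,\beta]$. Its Fisher information is $\pi^2/\beta^2$, and one toss has information at most $4/3$. By the van Trees inequality (Gill & Levit, 1995), every estimator based on $N$ tosses has Bayes squared error at least $(4N/3+\pi^2/\beta^2)^{-1}$. Jensen's inequality over $N$ then gives
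$$\sum_{k=1}^K\mathbb Es_{i,k}^2\gtrsim\sum_{k=1}^K\frac1{(k-1)q_i+\beta^{-2}}\ge\frac1{q_i}\log(1+Kq_i\beta^2).\tag{16}$$

### C.2 Many Windows

**Lemma C.2.** *Under long memory, for every real $J\in[2,d]$, some coin construction forces regret $\gtrsim J\log(1+n/J^3)$.*

*Proof.* Let $\ell=\lceil L/J\rceil$. Then $4\le\varepsilon^{-1/2}\le\ell\le2L/J\le L$, so $1/\ell\le\varepsilon\ell\le1$. Partition the horizon into intervals $I$ with $\ell\le|I|<2\ell$. For $I=\{t_0,\dots,t_1\}$, define
$$\psi_I(t)=\min\{t-t_0,\ t_1+1-t\}/\ell\quad\text{for }t\in I,$$
and $\psi_I=0$ elsewhere. Then $0\le\psi_I\le1$, $\psi_I(1)=0$ and $\|\psi_I\|_2^2\asymp\ell$.

Give each interval a coin with $q_I=\rho|I|$. These probabilities sum to $h/(1+h)<1$. Use the cosine prior with $\beta=\lambda\ell/(4\kappa L)$, and let $c=\min\{V/3,\lambda B/(28\kappa)\}$.

The competitor always buys $c\rho t/T$ in period $t$. If $I$ is selected, it also buys $c(1+\sigma\psi_I(t))/|I|$ in each period $t\in I$. Its volume is at most $3c\le V$, and its mean demand is
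$$p_t=c\rho\Big(1+\frac tT+\sum_I\omega_I\psi_I(t)\Big),\qquad\text{so }p^I=c\rho\psi_I.$$

*The best response is affine in $\omega$.* Let $x$ minimize $C(\cdot\,;p)$ on the hyperplane $\mathbf 1^\top x=B$. Then $Hx+Ap=\nu\mathbf 1$ for some $\nu$, so
$$(a\Gamma^{-1}+b\,\mathrm{Id})x=\Gamma^{-1}(\nu\mathbf 1-Ap).\tag{17}$$
We show that $x\ge0$. The matrix on the left is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and it suffices to check that the right side is nonnegative.

The same fact gives $H^{-1}\mathbf 1\ge0$. Since also $Ap\ge0$ and $H\succeq b\Gamma$,
$$\nu=\frac{B+\mathbf 1^\top H^{-1}Ap}{\mathbf 1^\top H^{-1}\mathbf 1}\ge\frac{bB}{\mathbf 1^\top\Gamma^{-1}\mathbf 1}\ge\frac{\lambda B}{2(1+h)}.$$
Thus $\nu\varepsilon\ge14\kappa c\rho$.

For $t\ge2$, put $r_t=(Ap)_t-\gamma(Ap)_{t-1}=\kappa p_t+(\lambda-\kappa\gamma)p_{t-1}$. We have $p_t\le3c\rho$, so $|r_t|\le12\kappa c\rho$. The increments of $\sum_I\omega_I\psi_I$ are at most $\beta/\ell$ in absolute value. Hence
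$$r_{t+1}-r_t\ge c\rho\Big(\frac\lambda T-\frac{4\kappa\beta}\ell\Big)=c\rho\lambda\Big(\frac1T-\frac1L\Big)=-c\rho\lambda\varepsilon.$$
By (8), the entries of $(1-\gamma^2)$ times the right side of (17) are as follows.

- At $t=1$, the entry is at least $\nu\varepsilon-\kappa p_1\ge0$.
- For $1<t<T$, it is $\nu\varepsilon^2+(r_{t+1}-r_t)-\varepsilon r_{t+1}\ge\varepsilon(\nu\varepsilon-14\kappa c\rho)\ge0$.
- At $t=T$, it is $\nu\varepsilon-r_T\ge0$.

So $x\in\mathcal X$ whenever all $|\omega_I|\le\beta$. The best response thus has the form $x^0-\sum_I\omega_Iv_I$, where $v_I$ maximizes $\langle v,Ap^I\rangle-S(v)$ subject to $\mathbf 1^\top v=0$. These vectors satisfy the hypothesis of Lemma C.1.

*The gain.* Define $w$ by $D_t(w)=\psi_I(t)$ for $t\ge2$ and $D_1(w)=-\varepsilon\sum_t\psi_I(t)$. By (4), $\mathbf 1^\top w=0$. For $t\ge2$, we have $|w_t|\le2/\ell$ on $I$ and $w_t=0$ outside $I$. Also $|w_1|+|D_1(w)|\lesssim\varepsilon\ell$. Thus (7) gives $S(w)\lesssim\varepsilon\ell$.

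By (4) again,
$$\langle w,A\psi_I\rangle=\kappa\|\psi_I\|_2^2+(\lambda-\kappa\gamma)\sum_t\psi_I(t)\psi_I(t+1)\ge\kappa_0\|\psi_I\|_2^2\gtrsim\ell,$$
because the sum lies between $0$ and $\|\psi_I\|_2^2$. Optimizing over multiples of $w$ shows that the gain is at least $\langle w,Ap^I\rangle^2/(4S(w))\gtrsim\rho^2\ell/\varepsilon$.

Lemma C.1 and (16) now give regret at least a constant times
$$\frac T\ell\cdot\frac{\rho^2\ell}\varepsilon\cdot\frac1{\rho\ell}\log(1+K\rho\ell\beta^2)\asymp J\log(1+n/J^3),$$
where we used $T\rho/\varepsilon=L$ and $K\rho L=n$. ∎

### C.3 The Logarithmic Term

**Lemma C.3.** *For each fixed $h_0$, if $h\le h_0$, some coin construction forces regret $\gtrsim\log(1+K)$. The constant may depend on $h_0$.*

*Proof.* Let $y^\circ=c(e_2+\varepsilon\sum_{t\ge3}e_t)$, where $c=\min\{V/(3+3h_0),\mu B/(3\kappa)\}$. Toss one coin in every episode, use the cosine prior with $\beta=1/2$, and play $(2+\sigma)y^\circ$. The vector $Ay^\circ$ equals $0$ at $t=1$, $\kappa c$ at $t=2$, and $(\lambda+\kappa\varepsilon)c$ afterwards.

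We show that the best response $u$ buys a constant amount both in period $1$ and after it. Let $g=Hu+A\hat p$. If $u_1<B$, let $t\ge2$ be the first later period with $u_t>0$. Since $2\kappa>\lambda$,
$$g_1=2\kappa u_1+\lambda\sum_{s\ge t}\gamma^{s-2}u_s,\qquad g_t\ge\lambda\sum_{s\ge t}\gamma^{s-2}u_s+\kappa_0c.$$
Optimality gives $g_t\le g_1$, so $u_1\ge\kappa_0c/(2\kappa)$. In all cases, then, $u_1\gtrsim1$.

As $u_1>0$, we also have $g_1\le g_2$. This gives $2\kappa u_1\le\lambda u_1+2\kappa(B-u_1)+3\kappa c$. Using $2\kappa-\lambda\ge2\mu$, we obtain $B-u_1\ge\mu B/(4\kappa)$.

Put $w=(u-u_1e_1)/(B-u_1)-e_1$. Then $\langle w,Ay^\circ\rangle\ge\kappa_0c$ and $S(w)\lesssim1$. Moreover, $u\pm\eta w\in\mathcal X$ for a small constant $\eta$. Decreasing $\eta$ if necessary, the direction $\eta w$ has gain $\gtrsim1$. Apply Lemma C.1 and (16). ∎

**Lemma C.4.** *There is a constant $T_0$ such that, under short memory and for $T\ge T_0$, some coin construction forces regret $\gtrsim\log(1+K/(1+h))$.*

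*Proof.* Use one coin per period, with $q_t=1/T$ and the uniform prior on $[-1,1]$. When coin $t$ is selected, play $(1+\sigma)Ve_t/2$. Thus $p^t=Ve_t/(2T)$.

On the support of $u$, the gradient is at most its average. By (5), $2\kappa u_t\lesssim1/(1+h)\lesssim1/T$. The set $\mathcal J=\{t:u_t\ge B/(2T)\}$ carries mass at least $B/2$. So $|\mathcal J|\ge2c_1T$ for a constant $c_1>0$. Take $T_0=1/c_1$.

For each $t\in\mathcal J$ except the first, let $t'$ be its predecessor in $\mathcal J$ and put
$$v_t=\frac\eta T(e_t-e_{t'}),\qquad\eta=\frac{\min\{B,V\}}8.$$
Set the other $v_t$ to zero. No coordinate moves by more than $4\eta/T\le B/(2T)$, so Lemma C.1 applies. Each of these at least $c_1T$ coins has gain at least $\kappa\eta V/(2T^2)-2\kappa\eta^2/T^2\gtrsim T^{-2}$.

After $N$ tosses of a coin, the posterior mean $\vartheta$ of $(1+\omega_t)/2$ is uniform on $\{j/(N+2):1\le j\le N+1\}$. The posterior variance is $s_{t,k}^2=4\vartheta(1-\vartheta)/(N+3)$. Let $\zeta=c_1/10$. We have $\min\{\vartheta,1-\vartheta\}>\zeta$ except with probability at most $4\zeta$. By Markov's inequality, $N+3\le(k/T+3)/\zeta$ except with probability at most $\zeta$.

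So the expected number of coins with $s_{t,k}^2<2\zeta^2/(k/T+3)$ is at most $c_1T/2$. Episode $k$ therefore contributes $\gtrsim1/(k+3T)$. Sum over $k$ and use $T\le h/\varepsilon_0$. ∎

### C.4 The Proof of Theorem 4.1

It suffices to force each nonconstant term of (2) separately, up to an additive constant.

For the term $\log(1+K/(1+h))$, let $h_0=\max\{1,T_0\}$.

- If $h\le h_0$, use Lemma C.3.
- If $h>h_0$ and memory is short, then $T\ge T_0$. Use Lemma C.4.
- If $h>h_0$ and memory is long, then $d\ge1/(2\sqrt\varepsilon)\ge2$ and $n\ge K/(2+2h)$. Use Lemma C.2 with $J=2$.

For the last term, suppose first that memory is long and $J:=\min\{d,n^{1/3}\}\ge2$. Then Lemma C.2 applies, and $J\log(1+n/J^3)\gtrsim d\log(1+n^{1/3}/d)$.

In the remaining cases, either $n^{1/3}<2$ or $d\le\varepsilon_0^{-1/2}$. The last term is then $O(1+\log(1+n))$. Since $n\le K/(1+h)$, it is dominated by the terms already treated. ∎

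### C.5 The Proof of Proposition 4.2

Run the constructions with horizon $T-1$ and volume bound $V/2$, and let the competitor buy the rest of $V$ in period $T$. This extension of the demand is affine. We show that it leaves $\Phi$ unchanged. The bounds of Lemma C.1 then carry over, and $\Lambda(K,T-1,\gamma)\asymp\Lambda(K,T,\gamma)$.

Let $p$ be an extended demand, so that $p_T\ge V/2$. Let $u$ be the best response on the first $T-1$ periods, extended by $u_T=0$. The first $T-1$ entries of $g=Hu+Ap$ are unaffected by the extension. It suffices to prove $g_T\ge\min_{t<T}g_t$.

For $T-j\le t<T$, comparing the geometric weights in $g_t$ and $g_T$ gives
$$g_t\le g_T-\kappa p_T+\kappa(2u_t+p_t)+\lambda\varepsilon j(B+V).$$
Take $j=\lceil4(2B+V)/V\rceil$ and $T>j$, and average over these $t$. This proves the claim when $\varepsilon\le\varepsilon_1:=\kappa V/(4\lambda j(B+V))$.

If $\varepsilon>\varepsilon_1$, then (5) gives $\min_{t<T}g_t\lesssim1/T$. For large $T$, this is below $\kappa V/2\le g_T$. ∎

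### C.6 The Proof of Proposition 4.3

Lemma C.1 holds unchanged on the enlarged action set. Toss one coin in every episode, use the cosine prior with $\beta=1/2$, and play $c(1+\sigma)e_s$ with $s=\lceil T/2\rceil$.

At $\gamma=1$, we have $S(v)=\mu_1\|v\|_2^2$ whenever $\mathbf 1^\top v=0$. Let $w$ be $Ae_s$ minus its coordinate mean. Then $\|w\|_\infty\lesssim1$. Also $\|w\|_2^2\gtrsim T$, since $Ae_s$ equals $0$ before period $s$ and $\lambda$ after it.

The best response on the quota hyperplane is $(B/T)\mathbf 1-c(1+\omega)w/(2\mu_1)$. It is feasible for a small constant $c$ depending on $\bar x$. The gain is $c^2\|w\|_2^2/(4\mu_1)\gtrsim T$, and (16) completes the proof. ∎

## D PROJECTED GRADIENT LEARNING: THE PROOF OF THEOREM 5.1

For large $c_*$, (A) holds and memory is long. Let $y^k$ equal $0$ or $ce_{T/2+1}$ with equal probability, where $c\le V$ is a small constant. Put $f=b\Gamma x^k+Ay^k$. Projection onto $\mathcal X$ takes the form
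$$x^{k+1}_t=\big((1-a\eta_k)x_t^k+\eta_k(\tau-f_t)\big)^+\tag{18}$$
for a scalar $\tau$. Since $0\le a\eta_k\le1$, we have $\sum_t\eta_k(\tau-f_t)^+\le B$.

*The support of the next iterate.* The increments of $\Gamma x^k$ are at most $B/T$ in absolute value. The vector $Ay^k$ is zero on the first half, is nonnegative at $T/2+1$, and has increments $O(1/T)$ from period $T/2+2$ on. So for each $j\le T/4$, at least $j$ periods satisfy $f_t\le\min f+O(j/T)$. With $j=\lceil\sqrt{kT}\rceil$,
$$\tau-\min f\le\frac B{j\eta_k}+O(j/T)\lesssim\sqrt{k/T}.$$
By (18), $\|x^{k+1}\|_\infty\le\|x^k\|_\infty+O(1/\sqrt{kT})$. From the uniform start, this gives $\|x^k\|_\infty\lesssim\sqrt{k/T}$. Using (18) again,
$$x_t^{k+1}>0\quad\Longrightarrow\quad f_t\le\tau+x_t^k/\eta_k\le\min f+O\big(\sqrt{K^3/T}\big).$$

Thus $x^{k+1}$ can use both halves only if the minima of $f$ over the two halves differ by $O(c_*^{-1/2})$. Changing $y^k$ from $0$ to $ce_{T/2+1}$ leaves the first minimum fixed and raises the second by at least $\kappa_0c/2$. For large $c_*$, the condition fails for at least one of the two outcomes. So, with conditional probability at least $1/2$, the schedule $x^{k+1}$ is supported on one half.

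*The cost of using one half.* Let $\Gamma'$ be the matrix $\Gamma$ for horizon $T/2$. By (8), $\mathbf 1^\top(\Gamma')^{-1}\mathbf 1\le5/(2(1+\gamma))$. For $x\in\mathcal X$ supported on one half, Cauchy–Schwarz gives
$$S(x)\ge\frac b2\cdot\frac{B^2}{\mathbf 1^\top(\Gamma')^{-1}\mathbf 1}\ge\frac25\lambda B^2.$$
The uniform schedule has $S=\kappa B^2/T+\lambda B^2\gamma^T$, and $\gamma^T\le1/e<2/5$. The mean competing demand adds at most $\kappa cB$ to its cost.

Choose $c$ small and then $c_*$ large. Every schedule supported on one half is then worse than the best response to the mean demand by a positive constant. No schedule is better than that best response. The expected regret is therefore $\gtrsim K-1$. ∎
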